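\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\op}[1]{\textsf{#1}}

\title{A Short Proof That Global Asymptotic Stability of Linear MPC Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"ofberg proved that global asymptotic stability of rational linear model predictive control is undecidable, even with horizon one, identity weights, and a strictly convex, globally feasible quadratic program. His theorem covers a predicted-state box, a hard input box, and a quadratically softened input box, with the dimension part of the instance. Its proof rests on the undecidability of stability for saturated linear systems, and through it on Hooper's immortality theorem. We give a short proof that uses neither. The only result assumed is the undecidability of halting for two-counter machines, and one construction serves all three constraint types. A separate argument, which does cite a known theorem on piecewise-affine maps, recovers his companion result for three states and mixed state-input constraints, with four inputs in place of six.
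\end{abstract}

\section{Introduction}

A model predictive controller need not stabilize the plant it controls. Stability is therefore either built in through terminal ingredients \cite{Mayne2000} or checked afterwards with sufficient tests \cite{KordaJones2017,SimonLofberg2016}. L\"ofberg \cite{Lofberg2026} recently showed that no test can be both terminating and exact, even for very plain controllers. This note gives an elementary and complete explanation of that fact.

To state it, take a plant $x_{k+1}=Fx_k+Gu_k$ with rational matrices, and let the input at the state $x_k$ be the solution of
\begin{subequations}
\label{eq:mpc}
\begin{align}
\min_{u_k,x_{k+1}}\quad&\|x_k\|^2+\|u_k\|^2+\|x_{k+1}\|^2,\\
\text{subject to}\quad&x_{k+1}=Fx_k+Gu_k,
\end{align}
\end{subequations}
under one of the following additional constraints.
\begin{itemize}
\item[(a)] Predicted-state box: $\|x_{k+1}\|_\infty\le1$.
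\item[(b)] Hard input box: $\|u_k\|_\infty\le1$.
\item[(c)] Soft input box: $-\mathbf1-\varepsilon\le u_k\le\mathbf1+\varepsilon$, where $\varepsilon\ge0$ is a further decision vector and $\mu\|\varepsilon\|^2$ is added to the cost, for a fixed rational $\mu>0$.
\end{itemize}
This is linear MPC with horizon one and identity state, input, and terminal weights. All instances below are feasible at every state. The closed loop is \emph{globally asymptotically stable} (GAS) if the origin is Lyapunov stable and attracts every trajectory. The dimensions are part of the instance, except in Section~\ref{sec:fixed}.

The main theorem of \cite{Lofberg2026} says that GAS is undecidable in each of the classes (a), (b), and (c). We prove it directly from the halting problem.

\section{A classical undecidable problem}
\label{sec:source}

Let $\sat$ denote componentwise projection onto $[-1,1]$. L\"ofberg embeds the system $x_{k+1}=\sat(Ax_k)$ in three different MPC loops and invokes the theorem of Blondel, Bournez, Koiran, and Tsitsiklis \cite{Blondel2001} that GAS of such systems is undecidable. The embeddings are brief, and the depth of the result lies in the citation. The proof in \cite{Blondel2001} is long, and it starts from Hooper's theorem \cite{Hooper1966}, itself an intricate construction, that one cannot decide whether a Turing machine stops from every configuration.

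The obstacle that both of these papers address is that stability concerns all initial states, most of which encode no meaningful computation. We keep the plan of \cite{Blondel2001}: build a machine that must stop from every configuration, encode it in real numbers, and collapse the trajectories that are not runs. Three observations make the plan short.

First, Hooper's device of restarting a computation recursively is easy to implement on four stacks instead of one tape. Five rules suffice. Their back-and-forth pattern is modeled on the SMART machine of Cassaigne, Ollinger, and Torres-Avil\'es \cite{Cassaigne2017}. Other versions of Hooper's construction \cite{KariOllinger2008}, including the recent one of Baeumer and Kresin \cite{BaeumerKresin2026}, simulate reversible machines. Here a finished computation is simply erased, so reversibility is not needed.

Second, under a Cantor-set encoding like that of Siegelmann and Sontag \cite{SiegelmannSontag1995}, a machine that reads one stack at a time becomes a sum of functions of one variable. A single layer of scalar nonlinearities can therefore evaluate it.

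Third, the plant that L\"ofberg uses for class (a) produces such a layer in all three classes. No state augmentation or separate reduction is required for (b) and (c).

Our source problem is the following. A \emph{two-counter machine} $M$ has two counters with values in $\{0,1,2,\ldots\}$ and finitely many labels, including an initial label $q_0$ and a halting label. Each nonhalting label carries either an instruction ``increment counter $i$ and go to $q'$'' or an instruction ``if counter $i$ is zero go to $q'$, otherwise decrement it and go to $q''$''. The machine starts at $q_0$ with both counters zero.

\begin{theorem}[Minsky {\cite[Ch.~14]{Minsky1967}}]
\label{thm:minsky}
No algorithm decides whether a given two-counter machine halts.
\end{theorem}

\section{Halting reduces to MPC stability}
\label{sec:main}

\begin{theorem}[Undecidability of MPC stability]
\label{thm:main}
Fix one of the classes (a), (b), (c), and in class (c) any rational $\mu>0$. From a two-counter machine $M$ one can compute a rational square matrix $A$ such that the controller \eqref{eq:mpc} for the plant
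\begin{equation}
\label{eq:plant}
x_{k+1}=2Ax_k+u_k
\end{equation}
gives a GAS closed loop if and only if $M$ halts. The quadratic program is strictly convex, is feasible at every state, and has a unique optimizer. Hence GAS is undecidable in each of the three classes, and therefore for rational constrained finite-horizon linear MPC in general.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:machine} turns $M$ into a stack machine that is mortal if and only if $M$ halts. Proposition~\ref{prop:map} turns that machine into a plateau map whose orbits all reach the origin if and only if the machine is mortal. Propositions~\ref{prop:loop} and~\ref{prop:realize} turn the map into an MPC instance of the stated form that is GAS if and only if all those orbits reach the origin. Each step is effective, so Theorem~\ref{thm:minsky} applies.
\end{proof}

The three subsections below define these terms and prove the propositions, beginning with the controller.

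\subsection{One plant for all three constraint types}

Write $t_+=\max\{t,0\}$, and define componentwise
\[
\sigma_\lambda(v)=\lambda v+(1-\lambda)\sat(v).
\]

\begin{proposition}[Closed loop]
\label{prop:loop}
For the plant \eqref{eq:plant}, problem \eqref{eq:mpc} is strictly convex and always feasible, and its unique optimizer gives $x_{k+1}=\sigma_\lambda(Ax_k)$. Here $\lambda=0$ in class (a), $\lambda=2$ in class (b), and $\lambda=2-2/(2+\mu)$ in class (c). In particular, $\lambda\ne1$.
\end{proposition}

\begin{proof}
The cost is positive definite in the decision variables. A feasible input is $-2Ax_k$ in (a) and $0$ in (b) and (c). Put $v=Ax_k$ and complete the square as in \cite{Lofberg2026}:
\[
\|u_k\|^2+\|x_{k+1}\|^2=2\|u_k+v\|^2+2\|v\|^2 .
\]
In (a), $u_k+v=x_{k+1}-v$, so $x_{k+1}=\sat(v)$. In (b), $u_k=-\sat(v)$. In (c), eliminating the slack leaves the scalar costs $2(u_{k,i}+v_i)^2+\mu(|u_{k,i}|-1)_+^2$, whose derivatives vanish at
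\[
u_k=-\sat(v)-\tfrac{2}{2+\mu}\bigl(v-\sat(v)\bigr).
\]
Substitute the last two inputs in $x_{k+1}=2v+u_k$.
\end{proof}

Call $\rho:\R\to\R^d$ a \emph{plateau function} if it is odd, continuous, piecewise affine with finitely many rational pieces and breakpoints, and constant both near $0$ and near $+\infty$. A \emph{plateau map} on $\R^d$ is a finite sum $\Phi(z)=\sum_i\rho_i(b_i^{\mathsf T}z)$ with plateau functions $\rho_i$ and $b_i\in\Q^d$. Every plateau map is odd and vanishes near the origin.

\begin{proposition}[Realization]
\label{prop:realize}
Given a plateau map $\Phi$ and a rational $\lambda\ne1$, one can compute a rational matrix $A$ such that $x_{k+1}=\sigma_\lambda(Ax_k)$ is GAS if and only if every orbit of $\Phi$ reaches the origin.
\end{proposition}

\begin{proof}
Write $\sigma=\sigma_\lambda$. For $0<t_1<t_2$,
\[
\frac{t_2\sigma(t/t_2)-t_1\sigma(t/t_1)}{1-\lambda}
=t_2\sat(t/t_2)-t_1\sat(t/t_1).
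\]
The right side is the odd ramp with slope one for $t_1<|t|<t_2$ and slope zero elsewhere. A plateau function is the sum of one such ramp for each of its nonconstant pieces in $(0,\infty)$, multiplied by the slope of that piece. Thus $\Phi(z)=C\sigma(Bz)$ for computable rational matrices $B$ and $C$. Near the origin $\sigma$ is the identity and $\Phi=0$, so $CB=0$.

Set $A=BC$. Then $A^2=0$, so a small $x_0$ gives $x_1=Ax_0$ and $x_2=0$. The origin is therefore Lyapunov stable. Along any trajectory, $z_k=Cx_k$ satisfies
\[
x_{k+1}=\sigma(Bz_k),\qquad z_{k+1}=\Phi(z_k).
\]
If every orbit of $\Phi$ reaches the origin, so does every trajectory. Conversely, assume GAS, take any $z$, and start at $x_0=\sigma(Bz)$. Then $\Phi^{k+1}(z)=Cx_k\to0$. Since $\Phi$ vanishes near the origin, the orbit of $z$ reaches it.
\end{proof}

\subsection{A machine that keeps restarting}

A \emph{stack machine} has control states $1,\ldots,m$, an alphabet $\{0,\ldots,\beta-1\}$, and four stacks. Each stack holds an infinite word, written top first. State $s$ reads the top symbol $\gamma$ of one designated stack $j(s)$. The machine then either stops or follows a transition $(s,\gamma)\mapsto(s',w)$, which replaces $\gamma$ by a finite, possibly empty, word $w$ and enters state $s'$. Pushes, pops, and tests are special cases. The machine is \emph{mortal} if it stops from every state and all stack contents.

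Given $M$, let $T\le\infty$ be the number of instructions it executes. We build a stack machine $S$ whose symbols are $0$, two markers $\up$ and $\dn$, and the labels of $M$. Let $\nu(w)\le\infty$ be the number of leading zeros of a word $w$.

Two stacks $c,d$ hold the counters $\nu(c),\nu(d)$ of $M$, and the control stores the current label $q$. There are four operations on $(q,c,d)$.
\begin{itemize}
\item \op{open}: push $q$ on both $c$ and $d$, and set $q=q_0$.
\item \op{close}: pop both $c$ and $d$, and set $q$ to the symbol popped from $c$ (stop if it is not a label).
\item \op{step}: stop if $q$ is the halting label; otherwise execute instruction $q$, pushing or popping a $0$ as required.
\item \op{erase}: pop a $0$ from each of $c,d$ that begins with $0$.
\end{itemize}
Thus \op{open} starts a fresh copy of $M$, whatever the stacks held before.

The other two stacks, called left and right, schedule these operations. The control stores a direction $\up$ or $\dn$, and a bit recording which of the two stacks is currently the left one, so that they can be exchanged. The rules act on triples (direction, left, right):
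\begin{subequations}
\label{eq:rules}
\begin{align}
(\up,\,a,\,0b)&\to(\up,\,\up b,\,a)&&\op{open},\label{eq:call1}\\
(\dn,\,0a,\,b)&\to(\up,\,\dn b,\,a)&&\op{open},\label{eq:call2}\\
(\dn,\,\up b,\,a)&\to(\up,\,0a,\,b)&&\op{close},\ \op{step},\label{eq:ret1}\\
(\dn,\,\dn b,\,a)&\to(\dn,\,a,\,0b)&&\op{close},\ \op{erase},\label{eq:ret2}\\
(\up,\,a,\,b)&\to(\dn,\,a,\,b)&&\text{if }\nu(b)=0.\label{eq:turn}
\end{align}
\end{subequations}
At most one rule applies, and $S$ stops if none does. Selecting and executing a rule is a loop-free program of pushes, pops, and tests, so $S$ is a stack machine. A run that starts inside this program stops or finishes it after boundedly many transitions. For mortality we may therefore consider whole rules only.

Rules \eqref{eq:call1} and \eqref{eq:call2} are \emph{calls} of \emph{length} $\nu(a)$. Rules \eqref{eq:ret1} and \eqref{eq:ret2} are \emph{returns}, and \eqref{eq:turn} is the \emph{turn}. A call of length $\ell$ runs a fresh copy of $M$ for $\ell$ instructions and then erases it.

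\begin{lemma}[Effect of a call]
\label{lem:call}
A call of finite length $\ell\le T$ is followed by a matching return. For \eqref{eq:call1} and \eqref{eq:call2} respectively, the run from the call through that return has the same effect as the \emph{move}
\begin{subequations}
\label{eq:moves}
\begin{align}
(\up,\,a,\,0b)&\Rightarrow(\up,\,0a,\,b)&&\op{step},\label{eq:move1}\\
(\dn,\,0a,\,b)&\Rightarrow(\dn,\,a,\,0b)&&\op{erase}.\label{eq:move2}
\end{align}
\end{subequations}
After a call of length $\ell>T$ the machine eventually stops. After a call of length $\ell=T=\infty$ it runs forever.
\end{lemma}

\begin{proof}
We prove the first claim by induction on $\ell$. Write $a=0^\ell a'$ with $\nu(a')=0$. The call leads to $(\up,\tau b,0^\ell a')$, where $\tau$ is a marker, with $q=q_0$ and both counters zero.

The machine now makes calls of lengths $0,1,\ldots,\ell-1$. By induction each acts as \eqref{eq:move1}. Since $\ell\le T$, none of these $\ell$ steps stops the machine. It reaches $(\up,0^\ell\tau b,a')$ with both counters at most $\ell$, and turns.

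Next it makes calls of lengths $\ell-1,\ldots,0$, each acting as \eqref{eq:move2}. It reaches $(\dn,\tau b,a)$ with both counters zero, so $c$ and $d$ are as they were just after \op{open}. A return applies, its \op{close} restores the original $(q,c,d)$, and the net effect is \eqref{eq:moves}.

If $\ell>T$, the run begins in the same way with calls of lengths $0,\ldots,T$. The last of the resulting $T+1$ steps finds the halting label and stops. If $\ell=T=\infty$, calls of lengths $0,1,2,\ldots$ follow one another forever.
\end{proof}

\begin{proposition}[Mortality]
\label{prop:machine}
The machine $S$ is mortal if and only if $M$ halts.
\end{proposition}

\begin{proof}
If $T=\infty$, the triple $(\up,000\cdots,000\cdots)$ makes a call of infinite length and runs forever.

Let $T<\infty$ and suppose that there is an infinite run. By Lemma~\ref{lem:call}, all its calls have length at most $T$. Contract each outermost call, through its return, to a move \eqref{eq:moves}. What remains is an infinite sequence of moves with $\nu(a)\le T$, turns, and unmatched returns. A stretch without unmatched returns contains at most $T+1$ moves \eqref{eq:move1}, one turn, and $T+1$ moves \eqref{eq:move2}. So there are infinitely many unmatched returns.

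Let $(\dn,\tau b,a)$ be the triple just before the $i$th of them, and put $n_i=\nu(a)$. Just after it, by \eqref{eq:ret1} and \eqref{eq:ret2},
\[
\nu(\text{left})\ge n_i,\qquad \nu(\text{left})+\nu(\text{right})\ge n_i+1 .
\]
The next unmatched return requires $\nu(\text{left})=0$. Only \eqref{eq:move2} lowers $\nu(\text{left})$, and it occurs only when $\nu(\text{left})\le T+1$. Hence $n_i\le T+1$. Moves and turns preserve $\nu(\text{left})+\nu(\text{right})$, so also $n_{i+1}\ge n_i+1$. These two inequalities cannot hold for all $i$.
\end{proof}

\subsection{From a stack machine to a plateau map}

Take any stack machine. The maps $\pi_\gamma(y)=(2\gamma+y)/(2\beta)$, for $0\le\gamma<\beta$, send $[0,1]$ onto disjoint subintervals of $[0,1]$. For a finite word $w=\gamma_1\cdots\gamma_l$ put $\pi_w=\pi_{\gamma_1}\circ\cdots\circ\pi_{\gamma_l}$, the identity if $w$ is empty.

We store the control state $s$ and stack $j$ together in a register $\xi_j=2s+y_j$ with $y_j\in[0,1]$. Let $e_1,\ldots,e_4$ be the unit vectors of $\R^4$. For $y\in[0,1]$ define
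\[
f_j(2s+y)=y\,e_j
\]
whenever $j\ne j(s)$, and
\[
f_j\bigl(2s+\pi_\gamma(y)\bigr)=\pi_w(y)\,e_j+2s'\mathbf1
\]
whenever $j=j(s)$ and $(s,\gamma)\mapsto(s',w)$ is a transition. The domain $D_j$ of $f_j$ is a finite union of disjoint closed rational intervals in $[2,\infty)$. On each of them $f_j$ is affine, and $\|f_j\|_\infty\le2m+1$. Put
\[
f(\xi)=\sum_{j=1}^4f_j(\xi_j),\qquad \xi\in D=D_1\times\cdots\times D_4 .
\]

\begin{lemma}[Runs and orbits]
\label{lem:orbits}
The stack machine has an infinite run if and only if $f$ has an infinite orbit in $D$.
\end{lemma}

\begin{proof}
A point $2s\mathbf1+y$, with $s$ a control state and $y\in[0,1]^4$, lies in $D$ exactly when $y_{j(s)}=\pi_\gamma(y')$ for some $y'\in[0,1]$ and some transition $(s,\gamma)\mapsto(s',w)$. In that case $f$ replaces $s$ by $s'$ and $\pi_\gamma(y')$ by $\pi_w(y')$, and leaves the other $y_j$ unchanged.

Encode a word $\gamma_1\gamma_2\cdots$ by $\sum_i2\gamma_i(2\beta)^{-i}$. Prefixing $\gamma$ then corresponds to applying $\pi_\gamma$, so an infinite run gives an infinite orbit.

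Conversely, every value of $f$ has the form $2s\mathbf1+y$ with one integer $s$ and $y\in[0,1]^4$. If the value lies in $D$, then $s$ is a control state. Decode numbers in $[0,1]$ into infinite words by $\omega(\pi_\gamma(y'))=\gamma\,\omega(y')$, with $\omega=000\cdots$ outside the images of the $\pi_\gamma$. Since $\omega(\pi_w(y'))=w\,\omega(y')$, an infinite orbit in $D$ decodes, from its second point on, into an infinite run.
\end{proof}

One more coordinate $r$ enforces membership in $D$. It stays at its extreme value while $\xi\in D$, and otherwise collapses and switches the registers off.

\begin{proposition}[Collapse of all other orbits]
\label{prop:map}
From a stack machine one can compute a plateau map $\Phi$ on $\R^5$ such that every orbit of $\Phi$ reaches the origin if and only if the machine is mortal.
\end{proposition}

\begin{proof}
Let $K=8m+8$. Define plateau functions by the following formulas for $t\ge0$, extended by oddness:
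\begin{align*}
h(t)&=\min\{K-4,\,(2t-K-4)_+\},\\
\chi_j(t)&=\bigl(1-\dist(t,D_j)\bigr)_+,\\
\psi_j(t)&=\begin{cases}0,&t\le K,\\ f_j(t-K),&t\in K+D_j.\end{cases}
\end{align*}
Complete $\psi_j$ by linear interpolation across the gaps and by a constant after the last interval. Then $\|\psi_j\|_\infty\le2m+1$ and $|\chi_j|\le1$, and $\chi_j=1$ exactly on $D_j$. Set
\[
\Phi(r,\xi)=\Bigl(h(r)+\sum_{j=1}^4\chi_j(\xi_j),\ \sum_{j=1}^4\psi_j(r+\xi_j)\Bigr).
\]
For $\xi\in D$ we have $\Phi(K,\xi)=(K,f(\xi))$. By Lemma~\ref{lem:orbits}, an infinite run therefore gives an orbit that never reaches the origin.

Now take any orbit $(r_k,\xi_k)$. For $k\ge1$ we have $|r_k|\le K$, $\|\xi_k\|_\infty\le K-4$, and
\[
|r_{k+1}|\le|h(r_k)|+4\le\max\{4,\,2|r_k|-K\}.
\]
Suppose that $|r_k|<K$ for some $k\ge1$. The gap $K-|r_k|$ then at least doubles at each step until $|r_k|\le4$, and this bound persists. Once it holds, $|r_k+\xi_{k,j}|\le K$ for all $j$, so $\xi_{k+1}=0$. As $h$ and the $\psi_j$ vanish on $[-4,4]$, the following point is the origin.

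Hence an orbit that never reaches the origin has $|r_k|=K$ for all $k\ge1$. Since $\Phi$ is odd, we may assume $r_1=K$. If $r_k=K$, then
\[
r_{k+1}=K-4+\sum_{j}\chi_j(\xi_{k,j})>-K,
\]
which forces $r_{k+1}=K$ and $\chi_j(\xi_{k,j})=1$ for every $j$. By induction, $\xi_k\in D$ and $\xi_{k+1}=f(\xi_k)$ for all $k\ge1$. By Lemma~\ref{lem:orbits} the machine is not mortal.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In class (a) every trajectory enters the unit box in one step and remains there. The same instances thus show that stability relative to this compact invariant set is undecidable, which is a corollary in \cite{Lofberg2026}.

\section{Fixed state and input dimensions}
\label{sec:fixed}

A second theorem of \cite{Lofberg2026} allows general mixed state-input inequalities and fixes the dimensions at three states and six inputs. It is not needed for Theorem~\ref{thm:main}, but its proof can also be shortened. Below, a piecewise-affine (PWA) map is given by a finite rational polyhedral partition and rational affine pieces.

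Representing PWA maps as optimizers is the subject of inverse parametric optimization \cite{Hempel2015}, where one auxiliary variable is known to suffice \cite{Nguyen2017}. We combine this with L\"ofberg's idea of inflating a convex function until a corner of the feasible set is optimal for the identity weights.

\begin{proposition}[One extra input]
\label{prop:lift}
Let $\phi:\R^d\to\R^d$ be a continuous PWA map with $\phi(0)=0$. One can compute an instance of \eqref{eq:mpc} with $d$ states, $d+1$ inputs, and finitely many rational mixed state-input inequalities whose closed loop is $x_{k+1}=\phi(x_k)$. The inequalities hold at the origin, and the program is strictly convex and always feasible.
\end{proposition}

\begin{proof}
Write the hyperplanes of the partition as $\alpha_j(x)=0$, with rational affine $\alpha_j$ scaled so that $\alpha_j(0)\le0$ and $\|\nabla\alpha_j\|\ge1$. Let $\Lambda$ be a rational bound on the gradient norms of all pieces of the components $\phi_i$, and put
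\[
g(x)=2d\Lambda\Bigl(\|x\|_1+\sum_j\alpha_j(x)_+\Bigr).
\]
Then $g(0)=0$ and $g\ge2\|\phi\|_1$. By continuity, $\nabla\phi_i$ jumps across $\alpha_j=0$ by a multiple of $\nabla\alpha_j$, with factor at most $2\Lambda$ in modulus. The kink of $g$ there compensates for this jump. So $g\pm\phi_i$ is convex along generic lines, hence convex, and is the maximum of its finitely many affine pieces.

Take the input $(u,t)\in\R^d\times\R$, the plant $x_{k+1}=u$, and the constraints
\[
t\pm u_i\ge(g\pm\phi_i)(x_k),\qquad i=1,\ldots,d.
\]
They amount to finitely many linear inequalities. With $g$ and $\phi$ evaluated at $x_k$, they say that $t-g\ge\|u-\phi\|_\infty$. Thus $(\phi,g)$ is feasible. Up to a constant, the cost is the strictly convex function $J=2\|u\|^2+t^2$, and every feasible $(u,t)$ satisfies
\begin{align*}
J(u,t)-J(\phi,g)&\ge4\phi^{\mathsf T}(u-\phi)+2g(t-g)\\
&\ge(2g-4\|\phi\|_1)(t-g)\ge0 .
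\end{align*}
So $(\phi,g)$ is the unique optimizer.
\end{proof}

Applied to the map $\Phi$ of Section~\ref{sec:main}, this gives undecidability with five states and six inputs from Theorem~\ref{thm:minsky} alone. To reach three states we use the same source as \cite{Lofberg2026}, namely \cite[Theorem~7.1]{Blondel2001}: GAS is undecidable for rational continuous PWA maps $\phi:\R^3\to\R^3$ with $\phi(0)=0$. This is the only place where we rely on \cite{Blondel2001}.

\begin{theorem}[Three states and four inputs]
GAS is undecidable for rational horizon-one linear MPC with identity weights, three states, any fixed number $n_u\ge4$ of inputs, and mixed state-input inequalities whose number is part of the instance. This holds for strictly convex programs that are feasible at every state and have a unique optimizer.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:lift} with $d=3$ to the cited theorem. Any further inputs are left out of the plant and the constraints, and vanish at the optimum.
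\end{proof}

\section{Summary and conclusions}

L\"ofberg's undecidability theorem for horizon-one MPC with a state box, a hard input box, or a soft input box follows from the halting problem by a five-rule stack machine, a five-dimensional map, and one identity for ramps. The constraint type affects the argument only through the number $\lambda\ne1$. The case $\lambda=0$ also reproves the theorem of \cite{Blondel2001} on GAS of saturated linear systems.

The savings come from proving only what the MPC theorem needs. We do not reprove Hooper's theorem for one tape, and in classes (b) and (c) we do not reproduce an arbitrary saturated system, as \cite{Lofberg2026} does. The questions raised there about few-state plants with scalar input, and about a fixed simple constraint structure, are not settled here.

\end{document}
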